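# Unique Continuation for Neural Networks and the Uniform Approximation of Piecewise Continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The piecewise continuous neural networks (PCNNs) of Kratsios and Zamanlooy combine feedforward networks through a threshold unit. Their uniform closure is known to be much larger than the space of continuous functions. We ask for which activation functions it contains all piecewise continuous functions. In every dimension $d\ge2$, this is possible with a Lipschitz activation and impossible with a continuously differentiable one. Our main result is a unique continuation theorem for finite networks of any architecture whose activations are $C^1$ on a dense open set: if such a network vanishes on a Swiss cheese with sufficiently small holes, then it vanishes on a non-empty open set. Consequently, one explicit indicator function lies at uniform distance $1/2$ from all these networks. For $d\ge3$, so does the indicator of a smooth strictly convex body. Conversely, after an arbitrarily small Lipschitz perturbation of the ReLU, a single network with one free parameter has every compact subset of the cube as an exact zero-set.

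**Keywords:** Piecewise Continuous Functions, Universal Approximation, Deep Zero-Sets, Unique Continuation, Superpositions.

**MSC:** Artificial neural networks and deep learning (68T07), Representation and superposition of functions (26B40), Approximation by other special function classes (41A30).

## 1 Introduction

Neural networks owe much of their theoretical standing to the *universal approximation theorems* [3, 15]. By these results, feedforward networks (FFNNs) with any continuous non-polynomial activation approximate every continuous function uniformly on $X=[0,1]^d$. Many targets in classification, signal processing and finance have jumps, however. A basic model for them is a *piecewise continuous function*
$$f=\sum_{n=1}^N f_n\mathbf 1_{K_n},\tag{1}$$
with continuous *sub-patterns* $f_n:X\to\mathbb R^D$ and compact *parts* $K_n\subseteq X$. A continuous network cannot follow a jump uniformly, so guarantees for such targets usually concern the average error [18].

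Kratsios and Zamanlooy [14] introduced the PCNN, in which a threshold unit switches FFNNs on and off. They showed that the uniform closure of the PCNNs, their "gold standard", is non-separable and contains the continuous functions as a nowhere dense subset. For the targets (1), they proved universality in a different sense, with the parts matched in Hausdorff distance. This paper studies the question left between those two results:

> *For which activation functions does the uniform closure of the PCNNs contain every piecewise continuous function?*

A model that approximates $\mathbf 1_K$ with uniform error below $1/2$ must cut out $K$ exactly. Every closed set is the zero-set of a smooth function [22], and the issue is whether a network can play the role of that function.

For the standard activations, decision regions are constrained by semi-algebraic or Pfaffian geometry [2, 6]. Those arguments use a formula or a differential equation for the activation. They do not cover general smooth activations, some of which make networks of *fixed size* dense in $C(X)$ [16]; see also [23]. At the other extreme, Kolmogorov's theorem [13] represents every continuous function, and hence every closed set, by continuous univariate functions and addition. Its inner functions can be Lipschitz [5], but no such regularity is provided for the outer ones. Ismailov [7] represents all discontinuous functions, with no regularity for the outer functions.

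The classical negative results on superpositions use elimination [17], entropy [20], or linear superpositions with fixed $C^1$ inner functions [21]. Each exhibits a *function* that cannot be represented. This does not exclude another, possibly very flat, function with the same *zero-set*.

We exclude all such functions through a unique continuation principle (Theorem 3.1). It allows any depth, any width, and a different activation at every neuron, provided each activation is $C^1$ on a dense open set. It follows that no such activation makes PCNNs uniformly universal when $d\ge2$ (Theorem 3.2). We then show that the regularity hypothesis cannot be weakened to Lipschitz continuity (Theorem 3.5).

Several ingredients are borrowed. Swiss cheeses were introduced by Roth [19]. Elimination by differentiating along level curves goes back to Hilbert and Ostrowski [17], and the study of linear dependence along level curves is in the spirit of Vitushkin and Henkin [21]. Averaging, followed by a passage from almost-everywhere to everywhere regularity, is the strategy of Járai's theory of functional equations [8]. The Lipschitz construction draws on the tree constructions of Kolmogorov and Arnold [12, 1], Kolmogorov's coverings [13], and Kahane's reparametrization [9].

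#### Organization of Paper

Section 2 fixes the models and the class of sets that we use. Section 3 states the results, and Section 4 concludes. Appendix A proves the negative results, Appendix B verifies the examples, and Appendix C constructs the Lipschitz activation.

## 2 Preliminaries

Throughout, $X=[0,1]^d$ and $\|f\|_\infty=\sup_{x\in X}\|f(x)\|$. We write $\operatorname{NN}^\sigma_{d,D}$ for the FFNNs from $\mathbb R^d$ to $\mathbb R^D$ with activation $\sigma$. The open disc of radius $\rho$ about $x$ is $B(x,\rho)$, and $|A|$ is the Lebesgue measure of $A$.

### 2.1 The PCNN Model

**Definition 2.1 (PCNN [14]).** A PCNN with activation $\sigma$ is a function
$$\hat f=\sum_{n=1}^N\hat f_n\mathbf 1_{\hat K_n},\qquad \hat K_n=\{x\in X:\ \sigma_{\rm sigmoid}(\hat c(x)_n)>\gamma\},$$
where $\hat f_n\in\operatorname{NN}^\sigma_{d,D}$, $\hat c\in\operatorname{NN}^\sigma_{d,N}$, $0<\gamma\le1$, and $\sigma_{\rm sigmoid}(t)=e^t/(1+e^t)$. The $\hat K_n$ are called *deep zero-sets*.

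Our negative results hold for a much larger class.

**Definition 2.2 (Generically $C^1$ Networks).** A function $\sigma:\mathbb R\to\mathbb R$ is *generically $C^1$* if it is $C^1$ on a dense open set. Nothing is assumed elsewhere. Let $\mathcal N_d$ be the smallest algebra of real functions on $\mathbb R^d$ that contains the polynomials and is closed under $F\mapsto\sigma\circ F$ for every generically $C^1$ function $\sigma$.

The ReLU, thresholds, the floor function and all $C^1$ functions are generically $C^1$. Thus $\mathcal N_d$ contains every scalar PCNN with such an activation, as well as models with any finite number of threshold units and products.

### 2.2 Thick Sets

For $A\subseteq\mathbb R^2$, let $\mathcal H(A)$ be the infimum of $\sum_i\operatorname{diam}A_i$ over all countable covers $(A_i)$ of $A$.

**Definition 2.3 (Thick Set).** A non-empty Borel set $G\subseteq\mathbb R^2$ is *thick* if, for every $x\in G$,
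$$\mathcal H(B(x,\rho)\setminus G)=o(\rho)\qquad(\rho\to0).$$

**Example 2.4 (A Swiss Cheese).** Let $q_1,q_2,\dots$ enumerate the rational points of $[0,1]^2$. The compact set
$$K_\star=[0,1]^2\setminus\bigcup_{n\ge1}B(q_n,4^{-n})$$
has empty interior and contains a thick set $G_\star\subseteq(0,1)^2$.

## 3 Main Results

We state the results here and prove them in the appendices.

### 3.1 Limits of Differentiable Activations

**Theorem 3.1 (Unique Continuation from Thick Sets).** *Let $G\subseteq\mathbb R^2$ be thick and let $F\in\mathcal N_2$. There is an open set $\Omega\subseteq\mathbb R^2$, with $\Omega\cap G$ dense in $G$, on which $F$ is $C^1$. If $F=0$ on $G$, then $\Omega$ can be chosen so that $F=0$ on $\Omega$.*

For instance, a network that vanishes on $K_\star$ also vanishes on infinitely many of the removed discs. No analyticity is assumed, and the activations may be compactly supported.

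**Theorem 3.2 (PCNNs with Generically $C^1$ Activations are Not Uniformly Universal).** *Let $d\ge2$ and $K=K_\star\times[0,1]^{d-2}$. Then*
$$\inf_{F\in\mathcal N_d}\|F-\mathbf 1_K\|_\infty=\tfrac12 .$$
*If $d\ge3$, the same equality holds for some strictly convex body $K\subseteq X$ with $C^\infty$ boundary.*

These targets have a single part and a constant sub-pattern, and they do not depend on the activation. No network in $\mathcal N_d$ approximates them better than the constant $1/2$.

One might try to deduce such results from the implicit function theorem, expecting the decision boundary of a $C^1$ network to contain a $C^1$ arc. That expectation is false at every finite order of smoothness.

**Example 3.3 (Rough Decision Boundaries).** Let $k\ge1$, and let $h$ be an increasing homeomorphism of $\mathbb R$ with $h(0)=0$. Then
$$F(x,y)=\int_x^{h^{-1}(y)}(t-x)^k\,(y-h(t))^k\,dt$$
is a finite sum of products $\alpha(x)\beta(y)$ with $\alpha,\beta\in C^k$, and it has the sign of $y-h(x)$. If $h'=0$ almost everywhere, its decision boundary contains no $C^1$ arc.

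**Remark 3.4.** Let $\phi$ be a $C^\infty$ function that vanishes exactly on $K_\star$. By Theorem 3.1, neither $\phi$ nor any other function with the same zeros is a finite superposition of $C^1$ univariate functions and addition. See [20] for the history of representation problems of this kind.

### 3.2 A Lipschitz Activation Attains the Gold Standard

**Theorem 3.5 (Exact Deep Zero-Sets and Uniform Universality).** *Let $0<\epsilon<1$. There is a non-decreasing activation $\sigma$ such that $\sigma-\operatorname{ReLU}$ is $\epsilon$-Lipschitz and supported in $[1,2]$, and such that the following hold for every $d\ge1$.*

*(i) There is one network $\hat c\in\operatorname{NN}^\sigma_{1+d,1}$, with $2^{O(d)}$ neurons and non-negative on $[0,1]\times X$, such that every compact $K\subseteq X$ equals $\{x\in X:\hat c(\theta,x)=0\}$ for some $\theta\in[0,1]$.*

*(ii) Every function of the form (1) is a uniform limit of PCNNs with activation $\sigma$, with $N+1$ sub-patterns, and with at most $2^{O(d)}ND$ neurons.*

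**Remark 3.6.** For this activation, part (i) replaces the Hausdorff approximation of compact sets in [14] by equality. Since $\sigma$ equals the ReLU outside $[1,2]$, the word "dense" cannot be dropped from Definition 2.2. The theorem also shows that no argument using only parameter counts and Lipschitz bounds could prove Theorem 3.2.

## 4 Conclusion

In dimension at least two, PCNNs are uniform universal approximators of piecewise continuous functions for some Lipschitz activation, and for no activation that is $C^1$ on a dense open set. The obstruction is a unique continuation property that persists under any finite increase in depth, width, or number of threshold units. For such activations, a universality theorem for the class (1) must therefore give up the uniform norm, as the one in [14] does. The Lipschitz construction is an existence result and makes no claim about training.

## Appendix A. Proof of the Negative Results

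Fix a thick set $G$. A *window* is an open set that meets $G$. To *shrink* a window is to replace it by a smaller window.

We would like to eliminate neurons one at a time by differentiating along their level curves, but the activations supply only one derivative. Lemmas A.2–A.4 restore that derivative after each use. They show that a polynomial identity on $G$ either splits into smaller identities or, once normalized, involves only $C^1$ functions.

### A.1 Webs and Expressions

**Lemma A.1.** *Let $(t,s)$ be a $C^1$ chart around a point $(t_0,s_0)\in G$. For all small $\rho$ there is a Borel set $A\subseteq(s_0-\rho,s_0+\rho)$ of positive measure with $(t_0-\rho,t_0+\rho)\times A\subseteq G$. Consequently, if $u$ is $C^1$ on a window $W$, then:*

*(a) if $\nabla u$ has no zeros, then $u(G\cap W)$ is open;*

*(b) if $u=0$ on $G\cap W$, then $\nabla u=0$ on $G\cap W$.*

*Proof.* The chart is locally bi-Lipschitz. By thickness, the values of $s$ whose segment is not contained in $G$ have outer measure $o(\rho)$. Taking $t=u$ gives (a). Applying (a) near a point where $\nabla u\ne0$ gives (b). ∎

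A *web* on a window $W$ is a list of $C^1$ functions $u_1,\dots,u_m$ whose gradients are non-zero and pairwise linearly independent at every point. After shrinking, we may assume that there is a linear form $s$ with the following properties. Each $(u_j,s)$ is a chart that maps a neighbourhood of $\overline W$ onto a compact rectangle $I_j\times S$. In this chart $u_i$ is a $C^1$ function $y_{ij}(t,s)$, and $\partial_sy_{ij}\ne0$ for $i\ne j$.

When $j$ is fixed, we identify points with their coordinates $(t,s)$. The sections of a set $E$ are $E^j_t=\{s:(t,s)\in E\}$.

For fixed $i\ne j$ and $\phi\in L^1(S)$, let $Y_t\phi\in L^1(\mathbb R)$ be the density of the image of $\phi(s)\,ds$ under $y_{ij}(t,\cdot)$. Each $Y_t$ is an isometry. For continuous $\phi$ supported in the interior of $S$, the change of variables formula shows that $Y_t\phi$ is continuous in $t$. Hence
$$(t,\phi)\mapsto Y_t\phi\ \text{ is continuous.}\tag{2}$$
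In particular, for Borel $T$, the indicator of $\{s:y_{ij}(t,s)\in T\}$ depends on $t$ weakly continuously. Being an indicator, it also depends on $t$ continuously in $L^1(S)$. Its integral is at most $C|T|$, uniformly in $t$.

An *expression* is a function written as
$$R=P\big(a_1(u_1),\dots,a_m(u_m)\big),$$
where $a_j$ takes values in $\mathbb R^{n_j}$ and $P$ is a real multilinear form. Its *size* is $\sum_jn_j$. If some $n_j=0$, then $R=0$. Define $\xi_j(x)\in\mathbb R^{n_j}$ by leaving the $j$-th argument free:
$$\langle\xi_j,v\rangle=P\big(a_1(u_1),\dots,v,\dots,a_m(u_m)\big).$$
Let $V_j=\{v\in\mathbb R^{n_j}:v_1=0\}$. The expression is *normalized* if the first coordinate of every $a_j$ equals $1$.

Suppose that $R$ is normalized and vanishes on $E$. We say that $R$ *splits on $E$* if, for some $j$, there is a $V_j$-valued map $v$, with a nowhere vanishing coordinate $v_l$, such that $\langle\xi_j,v(u_j)\rangle=0$ on $E$. In that case put
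$$a_j'=(a_{j,l}/v_l)\,v,\qquad a_j''=a_j-a_j'.$$
This gives $R=R'+R''$, where both terms vanish on $E$. The first coordinate of $a'_j$ and the $l$-th coordinate of $a_j''$ are zero. After deleting them, $R'$ and $R''$ have $n_j-1$ in place of $n_j$.

### A.2 Regularity on Sets of Positive Area

**Lemma A.2.** *Let $R$ be a normalized expression with Borel $a_j$ that vanishes on a Borel set $E\subseteq W$ of positive area. Then $E$ has a compact subset $E'$ of positive area such that either $R$ splits on $E'$ with a Borel $v$, or every $a_j$ is Lipschitz on $u_j(E')$.*

*Proof.* Assume that the first alternative fails.

*Step 1: a set with good sections.* By Lusin's theorem, we may assume that $E$ is compact and that each $a_j$ is continuous on $u_j(E)$. Call $t$ *degenerate* for $j$ if some unit vector $v\in V_j$ is orthogonal to $\xi_j(t,s)$ for a set of $s\in E_t^j$ of positive measure.

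The pairs $(t,v)$ for which this measure is at least $1/k$ form a compact set, because the measure of the sections of a compact set is upper semicontinuous. If the projection of this set to the $t$-axis had positive measure, then choosing the lexicographically least $v$ for each $t$ would split $R$ on a set of positive area. So the degenerate values form a null set.

Apply Lusin's theorem to the maps $t\mapsto\mathbf 1_{E^j_t}\in L^1(S)$. We obtain compact sets $T_j\subseteq u_j(E)$ of non-degenerate values, on which these maps are continuous, such that
$$E'=E\cap\bigcap_ju_j^{-1}(T_j)$$
has positive area.

Fix a small $\delta>0$. Delete from each $T_j$ the values $t$ with $|(E')^j_t|<\delta$, and update $E'$. Repeat this infinitely often and take intersections. All sets remain compact. Each value is deleted at most once, so the total area lost is $O(\delta)$. The final set $E'$ therefore has positive area, and $|(E')^j_t|\ge\delta$ for every $t\in T_j$. By (2), these sections still depend continuously on $t\in T_j$ in $L^1(S)$.

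*Step 2: extremal pairs.* Suppose that some $a_j$ is not Lipschitz on $T_j$. Use the maximum norm on each $\mathbb R^{n_j}$. For every positive integer $\Lambda$,
$$\mu=\max_j\ \max_{t,t'\in T_j}\big(\|a_j(t')-a_j(t)\|-\Lambda|t'-t|\big)>0 .$$
Choose $j,t,t'$ attaining the maximum, and put
$$r=|t'-t|,\qquad\omega=\mu+\Lambda r=\|a_j(t')-a_j(t)\|.$$
These quantities depend on $\Lambda$. As $\Lambda\to\infty$ we have $r\to0$, and hence $\omega\to0$. Along a subsequence, $j$ is fixed, both $t$ and $t'$ tend to some $t_*\in T_j$, and
$$\big(a_j(t')-a_j(t)\big)/\omega\longrightarrow v\in V_j\setminus\{0\}.$$

Let $A=(E')^j_t\cap(E')^j_{t'}$ and $A_*=(E')^j_{t_*}$. Then $\mathbf 1_A\,\xi_i(t,\cdot)\to\mathbf 1_{A_*}\xi_i(t_*,\cdot)$ in $L^1$ for every $i$. For $s\in A$, put
$$\Delta_i(s)=a_i(y_{ij}(t',s))-a_i(y_{ij}(t,s)).$$
The definition of $\mu$ gives $\|\Delta_i\|\le\mu+C\Lambda r=O(\omega)$. Since $R$ vanishes at both $(t,s)$ and $(t',s)$,
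$$\sum_i\big\langle\xi_i(t,s),\Delta_i(s)/\omega\big\rangle=O(\omega)\qquad(s\in A).\tag{3}$$

*Step 3: the terms with $i\ne j$ average out.* Let $\alpha$ be a coordinate of $a_i$, where $i\ne j$, and write $y=y_{ij}$. The function $z\mapsto\min_{z'\in T_i}(\alpha(z')+\Lambda|z-z'|)$ is $\Lambda$-Lipschitz and lies within $\mu$ of $\alpha$ on $T_i$. Truncating and mollifying it, we can write $\alpha=g+e$ on $T_i$, where
$$g\in C^1(\mathbb R),\qquad|g|\le\max_{T_i}|\alpha|,\qquad|g'|\le\Lambda,\qquad|e|\le2\mu .$$
Set $e=0$ outside $T_i$. The increments of $(g+e)(y(\cdot,s))$ between $t$ and $t'$ are then $O(\omega)$ for all $s\in S$.

Fix $\phi\in L^1(S)$. By (2),
$$\int_S\phi(s)\,\big[e(y(t',s))-e(y(t,s))\big]\,ds=\int_{\mathbb R}e\,(Y_{t'}\phi-Y_t\phi)=o(\mu).$$
With $k_\tau=Y_\tau\big(\phi\,\partial_\tau y(\tau,\cdot)\big)$, we also have
$$\int_S\phi(s)\,\big[g(y(t',s))-g(y(t,s))\big]\,ds=\int_t^{t'}\!\!\int_{\mathbb R}g'(z)\,k_\tau(z)\,dz\,d\tau=o(\Lambda r).$$
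To justify the last equality, note that $k_\tau\to k_{t_*}$ in $L^1$ as $\tau\to t_*$. Moreover, $g'/\Lambda$ is bounded by $1$ and tends weak-$*$ to zero, because $g/\Lambda\to0$ uniformly.

Thus the increments, divided by $\omega$, are bounded and tend weak-$*$ to zero in $L^\infty(S)$. Taking weak limits in (3) leaves only the term $i=j$. Hence $\langle\xi_j(t_*,s),v\rangle=0$ for almost every $s\in A_*$. Since $|A_*|\ge\delta$, the value $t_*$ is degenerate, which is a contradiction. ∎

We identify a subspace with its orthogonal projection. Sum and intersection are smooth maps on each of the finitely many manifolds of pairs $(L',L'')$ for which the dimensions of $L'$, $L''$ and $L'\cap L''$ are prescribed. This gives the following fact.

**(S)** If $L'(t)$ and $L''(t)$ are Lipschitz on a compact set, then that set is a countable union of compact sets on each of which $L'+L''$ and $L'\cap L''$ are Lipschitz.

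**Lemma A.3.** *Let $R$ be an expression with Borel $a_i$ that vanishes on a Borel set $E\subseteq W$ of positive area, and fix $j$. There are a compact $E'\subseteq E$ of positive area and a Lipschitz family of subspaces $L(t)\subseteq\mathbb R^{n_j}$, $t\in u_j(E')$, such that*
$$a_j(u_j(x))\in L(u_j(x))\quad\text{and}\quad L(u_j(x))\perp\xi_j(x)\qquad(x\in E').$$

*Proof.* We use induction on the size. If some $n_i=0$, take $L=\mathbb R^{n_j}$. If the first coordinate of some $a_i(u_i)$ vanishes on a subset of positive area, restrict to that subset, delete the coordinate, and apply the induction hypothesis. Otherwise, discard a null set and divide each $a_i$ by its first coordinate. This does not affect the claim.

Now apply Lemma A.2. If all the $a_i$ are Lipschitz, take $L=\mathbb Ra_j$. If $R=R'+R''$ splits in its $i$-th argument, apply the induction hypothesis to $R'$, and then to $R''$ on the resulting subset. This gives families $L'$ and $L''$.

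If $i=j$, then $a_j=a_j'+a_j''$ and $\xi_j$ is unchanged, so we take $L=L'+L''$. If $i\ne j$, then $a_j$ is unchanged and $\xi_j=\xi'_j+\xi''_j$, so we take $L=L'\cap L''$. By (S), a further restriction makes $L$ Lipschitz. ∎

### A.3 Regularity on Windows

**Lemma A.4.** *Let $R$ be a normalized expression with continuous $a_j$ that vanishes on $G\cap W$. After shrinking $W$, either $R$ splits on $G\cap W$ with $v$ continuous on $u_j(W)$, or every $a_j$ is $C^1$ on $u_j(W)$.*

*Proof.* Assume that no shrinking gives the first alternative.

*Step 1: spanning along level curves.* Fix $j$ and a window $W'\subseteq W$. Let $\pi$ be the orthogonal projection onto $V_j$. For $t\in u_j(G\cap W')$, put
$$\Sigma(t)=\operatorname{span}\{\pi\xi_j(t,s):(t,s)\in G\cap W'\}.$$
Choose $t_0$ at which $\dim\Sigma$ takes its largest value $k$. By Lemma A.1 and continuity, there are an open interval $I\subseteq u_j(G\cap W')$ containing $t_0$ and segments $I\times\{s_l\}\subseteq G\cap W'$, $l\le k$, along which the vectors $\pi\xi_j(t,s_l)$ are independent. By maximality, they form a continuous basis of $\Sigma(t)$ on $I$.

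If $k<\dim V_j$, then a continuous unit normal to $\Sigma(t)$ in $V_j$, defined near $t_0$, splits $R$ on a window. Therefore
$$\Sigma(t)=V_j\qquad(t\in I).\tag{4}$$

*Step 2: regularity outside a small set.* By exhaustion, Lemma A.3 gives compact sets $E_1,E_2,\ldots\subseteq G\cap W'$ that cover almost all of $G\cap W'$, with Lipschitz families $L_1,L_2,\dots$. For almost every $t\in I$, these sets cover almost all of the section $(G\cap W')^j_t$. By Lemma A.1, they then cover a dense subset of it.

For such $t$, consider the subspace
$$\bigcap_{p:\ t\in u_j(E_p)}L_p(t).$$
It contains $a_j(t)$ and, by continuity, is orthogonal to $\xi_j$ along the whole section. By (4) it meets $V_j$ trivially, so it equals $\mathbb Ra_j(t)$. Finitely many of the $L_p(t)$ already have this intersection.

There are only countably many finite sets of indices. By (S) and the normalization, $I$ is therefore covered, up to a null set, by countably many Borel sets on which $a_j$ is Lipschitz. Choosing finitely many disjoint compact pieces, we see that $a_j$ is Lipschitz outside a subset of $I$ of arbitrarily small measure. A Lipschitz function agrees with a $C^1$ function outside a set of arbitrarily small measure [4, 3.1.16]. The same is thus true of $a_j$ on $I$.

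Replace $W'$ by $W'\cap u_j^{-1}(I)$, and do this for $j=1,\dots,m$ in turn. We reach a window $W_1$ such that every $a_i$ has this approximation property on $u_i(W_1)$.

*Step 3: regularity everywhere.* Fix $j$ with $V_j\neq\{0\}$, and apply Step 1 to a window $W'\subseteq W_1$. By Lemma A.1, after shortening $I$, there are short intervals $S_l\ni s_l$ and sets $A_l\subseteq S_l$ of positive measure such that
$$I\times S_l\subseteq W',\qquad I\times A_l\subseteq G .$$
We may also assume that the determinant of the vectors $\pi\xi_j(t,z_l)$ is bounded away from zero for $t\in I$ and $z_l\in S_l$.

For $z\in\prod_lA_l$, the equations $\langle\xi_j(t,z_l),a_j(t)\rangle=0$ and $a_{j,1}(t)=1$ determine $a_j(t)$. Cramer's rule gives
$$a_j(t)=\Psi\Big(\big(a_i(y_{ij}(t,z_l))\big)_{i\ne j,\ l\le k}\Big)\qquad(t\in I),\tag{5}$$
where $\Psi$ can be taken smooth everywhere because the determinant is bounded away from zero.

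On the right of (5), replace each $a_i$ by a $C^1$ function that agrees with it on $u_i(W_1)$ outside a set of measure $\eta$. The result is a $C^1$ function $\Theta(t,z)$ on the compact box $I_j\times S^k$. For each $t\in I$, the values $z_l\in S_l$ affected by this replacement have measure at most $C\eta$.

Fix $\eta$ with $4C\eta<\min_l|A_l|$. Then, for *any four* values of $t\in I$, there is a single $z$ with $a_j(t)=\Theta(t,z)$ at all four. Since $\partial_t\Theta$ is uniformly continuous, any two difference quotients of $a_j$ within an interval of length $\rho$ differ by $o(1)$ as $\rho\to0$, uniformly on $I$. Hence $a_j\in C^1(I)$. Shrinking for each $j$ in turn completes the proof. ∎

### A.4 Proof of Theorem 3.1

Given a web on $W$, let $\mathcal A_k$ be the algebra generated by the functions $\alpha(u_j)$, where $j\le k$ and $\alpha$ is continuous on $u_j(W)$. Put $\mathcal A_0=\mathbb R$. Every element of $\mathcal A_m$ is an expression with continuous $a_j$. Call the web *triangular* if the partial derivatives of each $u_j$ lie in $\mathcal A_{j-1}$.

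**Proposition A.5.** *For a triangular web, every $R\in\mathcal A_m$ that vanishes on $G\cap W$ vanishes on some window in $W$.*

*Proof.* Write $R$ as an expression, and use lexicographic induction on $(m,n_m,\text{size})$. The claim is trivial if $m=0$ or some $n_j=0$.

Consider $j=1,\dots,m$ in turn. If $a_{j,1}(u_j)$ vanishes on $G\cap W$, then it vanishes on a window by Lemma A.1(a), and we delete this coordinate and use induction. Otherwise, we shrink $W$ so that it has no zeros, and divide $a_j$ by it. We may thus assume that $R$ is normalized.

Apply Lemma A.4. If $R=R'+R''$ splits, apply the induction hypothesis to $R'$ and then to $R''$. Otherwise all the $a_j$ are $C^1$, and
$$R=\sum_{l=1}^{n_m}a_{m,l}(u_m)\,B_l ,$$
where the $B_l$ and their partial derivatives lie in $\mathcal A_{m-1}$. If $B_1=0$ on $G\cap W$, then $B_1=0$ on a window by induction on $m$, and this lowers $n_m$. So we may assume that $B_1$ has no zeros.

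Let $\mathcal D=(\partial_2u_m)\partial_1-(\partial_1u_m)\partial_2$. This vector field annihilates $u_m$, and its coefficients lie in $\mathcal A_{m-1}$. Therefore
$$B_1\,\mathcal DR-R\,\mathcal DB_1=\sum_{l=2}^{n_m}a_{m,l}(u_m)\,\big(B_1\mathcal DB_l-B_l\mathcal DB_1\big)$$
is an expression with continuous entries and with $n_m-1$ in place of $n_m$. It vanishes on $G\cap W$ by Lemma A.1(b). By induction, it vanishes on a window.

Take a rectangle $W'$ of the chart $(u_m,s)$ inside that window, centred at a point of $G$. On $W'$ we have $\mathcal D(R/B_1)=0$, so $R/B_1$ is a function of $u_m$. This function vanishes on the open set $u_m(G\cap W')$. Hence $R$ vanishes near the centre of $W'$. ∎

*Proof of Theorem 3.1.* The network $F$ ends a finite list that begins with $x_1,x_2$. Each later entry is a polynomial in earlier entries, or has the form $\sigma(w)$ with $w$ an earlier entry and $\sigma$ generically $C^1$.

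Start from any window and the web $(x_1,x_2)$. We go through the list, shrinking the window and enlarging the web, and maintain the following property: *the web is triangular, and all entries so far are $C^1$ and lie in $\mathcal A_m$ together with their partial derivatives.* Polynomials preserve this property.

Consider an entry $\sigma(w)$. If $\nabla w=0$ on $G\cap W$, then Proposition A.5, applied to $|\nabla w|^2$, makes $w$ constant on a window. There $\sigma(w)$ is constant too.

Otherwise, shrink so that $\nabla w$ has no zeros. Each Jacobian $\det(\nabla w,\nabla u_j)$ lies in $\mathcal A_m$. By Proposition A.5, we can shrink so that each of them has no zeros or vanishes identically. If one vanishes identically, then $w$ is a $C^1$ function of that $u_j$ on a smaller window. If none does, append $u_{m+1}=w$ to the web, which remains triangular. In both cases, continuous functions of $w$ belong to the algebra of the web.

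By Lemma A.1(a), the set $w(G\cap W)$ meets the dense open set $O$ on which $\sigma$ is $C^1$. On the window $W\cap w^{-1}(O)$, both $\sigma(w)$ and the components of its gradient $\sigma'(w)\nabla w$ lie in the algebra. The property is preserved.

Thus every window contains a window on which $F$ is $C^1$, and we let $\Omega$ be the union of these. If $F=0$ on $G$, apply this conclusion to $\mathbf 1_{\{0\}}\circ F\in\mathcal N_2$. That function is locally constant on the resulting open set, and we keep the components that meet $G$. ∎

### A.5 Proof of Theorem 3.2

The constant $1/2$ gives the upper bound. For the lower bound, fix the last $d-2$ inputs, which reduces the problem to $d=2$. By Theorem 3.1, $F$ is continuous at some point $x\in G_\star$. This point lies in $K_\star$ and is a limit of points of $X\setminus K_\star$. Therefore
$$\|F-\mathbf 1_{K_\star}\|_\infty\ge\max\{|F(x)-1|,|F(x)|\}\ge\tfrac12 .$$

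Now let $d\ge3$. Choose a $C^\infty$ function $\phi\ge0$ on $\mathbb R^2$ that vanishes exactly on $\frac12K_\star$. For small $\eta>0$, the function $|x|^2+\eta\phi(x_1,x_2)$ has positive definite Hessian on the ball of radius $2$ and is less than $1$ at the origin. Hence
$$K=\{x\in\mathbb R^d:|x|^2+\eta\phi(x_1,x_2)\le1\}$$
is a strictly convex body with $C^\infty$ boundary. For $y\in[0,1]^2$, the point
$$\iota(y)=\big(y/2,\ \sqrt{1-|y|^2/4},\ 0,\dots,0\big)$$
lies in $K$ exactly when $y\in K_\star$. Since $t\mapsto\sqrt{|t|}$ is generically $C^1$, the function $F\circ\iota$ is the restriction of an element of $\mathcal N_2$ whenever $F\in\mathcal N_d$. The planar case now applies. An affine change of variables places the unit ball inside $X$. ∎

## Appendix B. Proof of Supporting Results

*Verification of Example 2.4.* The removed discs are dense in the square, so $K_\star$ has empty interior. Let $Z$ be the set of points lying in infinitely many of the discs $B(q_n,2^{-n})$. Then $\mathcal H(Z)=0$. Put
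$$G_\star=(0,1)^2\setminus\Big(Z\cup\bigcup_n\overline{B(q_n,4^{-n})}\Big).$$
This set has area at least $1-\pi/15$. Let $x\in G_\star$. For small $\rho$, the disc $B(x,\rho)$ misses the finitely many removed closed discs with $|x-q_n|<2^{-n}$. Every removed disc that it meets thus satisfies $2^{-n}\le\rho+4^{-n}$, and so $2^{-n}\le2\rho$. The diameters of these discs sum to $O(\rho^2)$. ∎

*Verification of Example 3.3.* For $t$ strictly between $x$ and $h^{-1}(y)$, the factors $t-x$ and $y-h(t)$ have the same sign. So $F$ has the sign of $h^{-1}(y)-x$, which is that of $y-h(x)$.

Split the integral at $0$. The integral from $0$ to $x$ is a polynomial in $y$ whose coefficients are multiples of $\int_0^x(t-x)^kh(t)^i\,dt$. The integral from $0$ to $h^{-1}(y)$ is a polynomial in $x$ whose coefficients have the form $\int_0^y(y-z)^k\,d\nu(z)$, with $\nu$ locally finite and atomless. All these coefficients are $C^k$.

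Finally, if $h'=0$ almost everywhere, the same holds for $h^{-1}$. Neither function is then $C^1$ on any interval, so the graph of $h$ contains no $C^1$ arc. ∎

## Appendix C. Proof of Theorem 3.5

The construction uses the gate $(y,z)\mapsto g(y+z)-g(y)-g(z)$. Adding to $g$ a periodic function that vanishes at $0$ leaves the gate unchanged whenever one input is a period. We use this to make a fixed tree of gates non-zero on one box after another, while keeping it exactly zero outside those boxes.

### C.1 Trees and Certificates

Fix $n=2^k\ge2$ and $H=k+n$. Consider the complete binary tree of height $H$, with leaves at height $0$. Call the nodes of height $k$ *blocks*. Each block has $n$ leaves below it, and we assign to them the $n$ coordinates of $\mathbb R^n$, one each. Let $p(q)$ be the coordinate of leaf $q$.

The *data* consist of functions $\psi_q:\mathbb R\to\mathbb R$, one for each leaf, and $g_1,\dots,g_H:\mathbb R\to\mathbb R$. At $x\in\mathbb R^n$, leaf $q$ has value $\psi_q(x_{p(q)})$. A node of height $l$ whose children have values $y$ and $z$ has value
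$$\Phi_l(y,z)=g_l(y+z)-g_l(y)-g_l(z).$$
The *output* is the value of the root.

A *certificate* $J$ assigns to each node $v$ of height at least $k$ a compact interval $J_v$ with rational endpoints, possibly a single point. Call $v$ *free* if $J_v$ is not a point. We require three conditions. In the last two, $v$ has height $l>k$ and children $v',v''$.

- **(C1)** For $k\le l\le H$, at most $H-l$ nodes of height $l$ are free, and the root has interval $\{0\}$.
- **(C2)** If $v$ is free, then $\Phi_l(J_{v'}\times J_{v''})\subseteq\operatorname{int}J_v$.
- **(C3)** If $v$ is not free, then at most one child is free and $\Phi_l(J_{v'}\times J_{v''})=J_v$.

The certificate *covers $x$ with margin $\mu$* if the value at $x$ of every block $v$ lies in $J_v$, and is at distance at least $\mu$ from the endpoints when $v$ is free. The output at $x$ is then zero.

The data are *admissible with exceptional set $A$* if the following hold.

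- **(D1)** Each $g_l$ has Lipschitz constant less than $1$. Each $\psi_q$ is continuous with total variation less than $1$. All these functions map $\mathbb Q$ into $\mathbb Q$.
- **(D2)** There is a finite $\Gamma\subset\mathbb Q$ such that, for every coordinate $p$ and every $y\in\mathbb R$, at most one leaf with $p(q)=p$ has $\psi_q(y)\notin\Gamma$.
- **(D3)** Finitely many certificates cover all $x\notin A$, with a common positive margin.

The zero data are admissible with $A=\emptyset$.

**Lemma C.1 (Inserting a Box).** *Let the data be admissible with exceptional set $A$. For $p\le n$, let $I_p$ and $I'_p\subset\operatorname{int}I_p$ be compact intervals, and suppose that each $\psi_q$ is constant on $I_{p(q)}$. Then there are admissible data with exceptional set $A\cup\prod_pI_p$, arbitrarily close to the given data in the uniform norm, whose output is a non-zero constant on $\prod_pI_p'$. Each new $\psi_q$ is constant on $I'_{p(q)}$ and unchanged outside $I_{p(q)}$.*

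*Proof.* Add to $\Gamma$ the constant values of the $\psi_q$ on the $I_{p(q)}$ and all endpoints in the given certificates. Put $\Gamma_0=\Gamma$ and $\Gamma_l=\Gamma_{l-1}\cup\Phi_l(\Gamma_{l-1}\times\Gamma_{l-1})$. The finite set $\Gamma_H\subset\mathbb Q$ lies in a lattice $\mathbb L=M^{-1}\mathbb Z$, with $M$ a positive integer.

*Step 1: the new data.* Take a small rational $\eta>0$ and put $\beta_l=20^l\eta$. All auxiliary functions in this step are continuous and piecewise linear, with rational breakpoints and rational values there.

Set $\tilde\psi_q=\psi_q+\eta b_q$, where $0\le b_q\le1$, $b_q=1$ on $I'_{p(q)}$, and $b_q=0$ outside $I_{p(q)}$. For a given coordinate, let the $b_q$ rise and fall one at a time. Then (D2) holds with $\Gamma\cup(\Gamma+\eta)$.

Let $h_l$ collapse $[c-2\beta_{l-1},c+2\beta_{l-1}]$ to $c$ for each $c\in\mathbb L$, and let it be affine between these intervals. It commutes with translations by $\mathbb L$, and its Lipschitz constant tends to $1$ as $\eta\to0$.

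Put $\eta_0=\eta$. Choose successively rationals $0<\eta_l\le\eta$ and $\mathbb L$-periodic functions $s_l$ with
$$0\le s_l\le\eta_l,\qquad s_l(0)=s_l(\eta_{l-1})=0,\qquad s_l(2\eta_{l-1})=\eta_l .$$
Taking $\eta_l$ small allows the Lipschitz constant of $s_l$ to be as small as we wish. Set $\tilde g_l=g_l\circ h_l+s_l$. For sufficiently small choices, (D1) holds.

We have $|\tilde g_l-g_l|\le3\beta_{l-1}$. The new gates are symmetric and satisfy
$$\tilde\Phi_l(y,c)=\Phi_l(h_l(y),c)\qquad(c\in\mathbb L),\tag{6}$$
$$|\tilde\Phi_l(\tilde y,\tilde z)-\Phi_l(y,z)|\le13\beta_{l-1}<\beta_l\qquad\text{if }|\tilde y-y|,|\tilde z-z|\le\beta_{l-1}.\tag{7}$$
By (7), every value at height $l\ge1$ changes by at most $13\beta_{l-1}$.

On $\prod_pI'_p$, all old values are constants in $\mathbb L$. For $c,c'\in\mathbb L$,
$$\tilde\Phi_l(c+\eta_{l-1},c'+\eta_{l-1})=\Phi_l(c,c')+\eta_l .$$
So the output on this box increases by exactly $\eta_H$. We choose $\eta_H$ so that the result is non-zero.

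*Step 2: the new certificates.* Let $x\notin A\cup\prod_pI_p$, and let $J$ be an old certificate that covers it. Call a block *busy* if one of its leaves has old value outside $\Gamma$. By (D2), at most $n$ blocks are busy.

Below a block that is not busy, all old values lie in $\mathbb L$. At least one of its leaves is unchanged, because $x\notin\prod_pI_p$. By (6), every node of this subtree with an unchanged child is itself unchanged. So the block keeps its old value, which lies in $\Gamma_k$.

We build a new certificate $\tilde J$ in which each node $v$, of height $l$, has one of three types:

- *exact*: $\tilde J_v=\{c\}$ for some $c\in J_v\cap\Gamma_l$;
- *wide*: $v$ is free in $J$, and $\tilde J_v=J_v$;
- *narrow*: $J_v=\{c\}$, and $\tilde J_v=[c-\beta_l,c+\beta_l]$.

A block that is not busy is exact at its value. A busy block is wide if it is free in $J$, and narrow otherwise. For higher nodes there are three cases.

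1. *One child is exact, and the other is exact or narrow.* By (6), the new gate is constant on the product of the children's intervals, with value in $J_v\cap\Gamma_l$. Make $v$ exact at that value. Then (C3) holds.
2. *One child is exact, and the other is wide.* Put $\tilde J_v=J_v$, so that $v$ is wide or exact. The map $h_l$ preserves the wide child's interval. By (6), condition (C2) or (C3) is inherited from $J$.
3. *Neither child is exact.* Make $v$ wide if it is free in $J$, and narrow otherwise. Then (C2) follows from (7), provided $\eta$ is small in terms of the finitely many old certificates.

It remains to check (C1). At height $k$, at most $n=H-k$ nodes are non-exact. Consider the passage from height $l-1$ to height $l$, and note that every non-exact node has a non-exact child.

If some node of height $l-1$ is narrow, then its parent either is exact or has two non-exact children. The number of non-exact nodes therefore drops by at least one.

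If no node of height $l-1$ is narrow, then none of height $l$ is narrow, because by (C3) the parent of two wide nodes is free in $J$. All non-exact nodes of height $l$ are then free in $J$, so there are at most $H-l$ of them.

This proves the bound at every height. In particular the root is exact, with value $0$.

By (7), $\tilde J$ covers $x$ with a positive margin independent of $x$. It is determined by $J$, the set of busy blocks, and the values in $\Gamma_k$ of the other blocks. So only finitely many certificates arise, and (D3) holds. ∎

### C.2 Exhausting an Open Set

**Proposition C.2.** *Let $U\subset\mathbb R^n$ be bounded and open. There are $n+1$ sets of data, with $1$-Lipschitz $g_l$ and continuous $\psi_q$ of bounded variation, whose outputs satisfy*
$$U=\{x:|F_0(x)|+\dots+|F_n(x)|>0\}.$$

*Proof.* Start with zero data for each *colour* $\kappa=0,\dots,n$. We proceed in rounds, keeping every exceptional set compact and inside $U$.

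In each round, choose a small rational $\delta>0$ and put $\Pi_\kappa=\delta\big((n+1)\mathbb Z+\kappa\big)$. The *outer intervals* of colour $\kappa$ are the components of $\{y:\operatorname{dist}(y,\Pi_\kappa)\ge\delta/4\}$. The *inner intervals* are defined in the same way with $\delta/3$. A real number misses the inner intervals of at most one colour. Hence every point of $\mathbb R^n$ lies in a product of inner intervals of a single colour.

Let $\rho_\kappa$ collapse each outer interval of colour $\kappa$ to its midpoint, and let it be affine in between. Replace each $\psi_q$ of that colour by $\psi_q\circ\rho_\kappa$. The data remain admissible, with the exceptional set replaced by its coordinatewise preimage. For small $\delta$, this set is still a compact subset of $U$, and the change in the data is uniformly small.

Now apply Lemma C.1 once for each of the finitely many products of outer intervals of colour $\kappa$ that lie in $U$. Each application shortens the intervals of constancy that it uses, and we keep the inner intervals in their interiors. It gives the output a non-zero constant value on the corresponding product of inner intervals.

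The outputs depend Lipschitz continuously on the data in the uniform norm, and every operation can be made arbitrarily small. We can therefore let $\delta\to0$ and arrange that the data converge uniformly. We can also arrange that the output on each treated inner box never moves by more than half the modulus of the value it was given. The bounds on Lipschitz constants and variations pass to the limit.

The limiting outputs vanish outside $U$. In every sufficiently late round, a given point of $U$ lies in a treated inner box, so some limiting output is non-zero there. ∎

### C.3 Construction of the Activation

*Proof of Theorem 3.5.* We use the standard universal closed set [11, §22]. Let $O_1,O_2,\dots$ be a base for the topology of $X$, and put
$$Z=\Big\{\Big(\sum_i2b_i3^{-i},\,x\Big):\ b\in\{0,1\}^{\mathbb N},\ x\in X\setminus\bigcup_{i:\,b_i=1}O_i\Big\}.$$
This set is compact, and every compact subset of $X$ is one of its sections.

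Choose a power of two $n$ with $d+1\le n\le2d$. Apply Proposition C.2 to $U=(-1,2)^n\setminus(Z\times\{0\}^{n-d-1})$. For $y\in[0,1]$, let $\chi(y)$ be $y$ plus the sum of the variations on $[0,y]$ of all the leaf functions, rescaled so that $\chi(1)=1$. Then $\chi$ is a homeomorphism of $[0,1]$, and every $\psi_q\circ\chi^{-1}$ is Lipschitz. Define
$$\hat c(\theta,x)=\sum_{\kappa=0}^n\big|F_\kappa\big(\chi^{-1}(\theta),\chi^{-1}(x_1),\dots,\chi^{-1}(x_d),0,\dots,0\big)\big| .$$
This is a superposition of linear maps and $2^{O(d)}$ Lipschitz univariate functions on compact intervals. Its zero-set is the image of $Z$ under a coordinatewise homeomorphism. Hence every compact subset of $X$ is still one of its sections.

It remains to use a single activation, which we do by the packing idea of [16]. List the univariate functions just used, for all $d$, together with all rational polynomials on all intervals $[-M,M]$, $M\in\mathbb N$. Extend the $i$-th entry to a Lipschitz function $\alpha_i$ that vanishes outside a compact interval containing its domain. Choose increasing affine maps $\ell_i$ that send these intervals to pairwise disjoint subintervals of $(1,2)$. Put
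$$\sigma=\operatorname{ReLU}+\sum_i\lambda_i\,\alpha_i\circ\ell_i^{-1},$$
with $\lambda_i>0$ so small that each summand is $\epsilon$-Lipschitz. The sum is then $\epsilon$-Lipschitz, and $\sigma$ is non-decreasing. On the domain of the $i$-th entry,
$$\alpha_i(y)=\lambda_i^{-1}\big(\sigma(\ell_i(y))-\sigma(\ell_i(y)+2)+2\big).$$
So each listed function, including the identity on any bounded interval, costs two neurons. This proves (i).

For (ii), let $f$ be as in (1), and choose $\theta_n$ so that $\hat c(\theta_n,\cdot)$ has zero-set $K_n$. Use $\gamma=1/2$ and the classifier $\big(1,\hat c(\theta_1,\cdot),\dots,\hat c(\theta_N,\cdot)\big)$. Its deep zero-sets are exactly $X,X\setminus K_1,\dots,X\setminus K_N$, and
$$f=\Big(\sum_{n=1}^Nf_n\Big)\mathbf 1_X-\sum_{n=1}^Nf_n\mathbf 1_{X\setminus K_n}.$$
It therefore suffices to approximate $N+1$ continuous maps uniformly.

By Kolmogorov's theorem [13] (see also [10]), each of their components has the form $\sum_{q=0}^{2d}\Psi_q\big(\sum_{p=1}^d\varphi_{qp}(x_p)\big)$ with continuous univariate functions. Approximating these functions by rational polynomials gives $\sigma$-networks with $O(d^2)$ neurons and arbitrarily small uniform error. This proves (ii). ∎
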